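# Sharpness-Aware Minimization can Break the Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Zhu and Zhang (2023) observed that Sharpness-Aware Minimization (SAM) improves clean and robust accuracy together, whereas adversarial training (AT) trades one for the other. In their theoretical model, however, the two methods return the same classifier once their radii are matched. We ask what happens when the same 0–1 objectives are minimized on $n$ samples, and find that the equivalence breaks down. Standard training and AT have excess error of order at least $n^{-2/3}$. SAM attains excess clean error of order $n^{-4/5}$. At a fixed matched radius it attains excess robust error of order $n^{-1}$, beating AT on AT's own objective. We find the sharp threshold, at radii of order $n^{-1/6}$, where SAM stops improving both accuracies. For general distributions, we show that the gain depends on how the perturbation set fits the curvature of the risk.

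## 1 Introduction

Given a training error $R_n$, Sharpness-Aware Minimization (SAM) (Foret et al., 2021) solves
$$\min_\theta\ \max_{|\delta|\le\rho}R_n(\theta+\delta),\tag{1}$$
where $|\cdot|$ is the Euclidean norm. Adversarial training (AT) (Madry et al., 2018) perturbs the inputs instead.

Wei et al. (2023) found that SAM gains robustness at no cost in accuracy. On CIFAR-100, it raised clean accuracy from 76.9% to 78.7%, and $\ell_\infty$-robust accuracy at radius $1/255$ from 13.6% to 28.3%. All of their AT models lost clean accuracy. They then analyzed the population 0–1 error in the model of Tsipras et al. (2019), where both methods increase the weight of a robust feature.

That analysis cannot account for the difference between the methods. Any move away from the population optimum costs accuracy, and at matched radii SAM and AT make the same move. This leads to two research questions:

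- **RQ1:** Are matched SAM and AT still equivalent on a finite sample?
- **RQ2:** Can SAM provably improve both clean and robust accuracy where AT cannot?

We keep their distribution and loss, and also allow the non-robust weights to be trained. Our contributions are as follows.

1. We answer **RQ1** in the negative. AT fluctuates around its population solution at scale $n^{-1/3}$, and SAM at scale $(n\rho)^{-1/2}$. This separates their rates for both clean and robust error.
2. We answer **RQ2** in the affirmative, with an exact critical radius.
3. We extend the analysis to general distributions. Round perturbations give the faster rate when the Hessian of the risk is isotropic. In dimension at least two, no vanishing radius does so when its top eigenvalue is simple. An ellipsoid estimated from the data always does.

## 2 Background and related work

### 2.1 SAM and adversarial robustness

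The closest works are Wei et al. (2023) and its extension by Zhang et al. (2024). Both compare SAM and AT at the population level. Statistical advantages of SAM are known in other settings. Chen et al. (2023) prove benign overfitting in high dimension under milder conditions than for SGD. For convex least squares, Behdin and Mazumder (2023) show that SAM iterates have lower bias and higher variance than gradient descent iterates. Here SAM adds bias and removes variance. To our knowledge, a fixed-dimensional separation in rate between SAM and both standard training and AT is new. Ellipsoidal perturbations were proposed by Kwon et al. (2021) and Kim et al. (2022).

### 2.2 Cube-root asymptotics

Minimizing the empirical 0–1 error of a linear classifier gives the maximum score estimator of Manski (1975). Kim and Pollard (1990), extending Chernoff (1964), showed that it converges at rate $n^{-1/3}$. Our baseline, Theorem 4.1, is a routine adaptation of their result.

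Horowitz (1992) obtained the rate $n^{-2/5}$ by kernel smoothing, and showed it to be optimal under his smoothness conditions (Horowitz, 1993). With one parameter, balancing the two endpoint errors in (1) resembles his estimator with a uniform kernel. Theorem 5.2 shows that this analogy fails in higher dimension.

## 3 Intuitive understanding

This section is heuristic. Moving a classifier a distance $D$ from its optimum raises the population error by about $D^2$. It also changes about $nD$ training predictions, which creates noise of size $\sqrt{D/n}$. The two balance at $D\approx n^{-1/3}$. AT only shifts the margin of each example, so it has the same balance.

With one parameter, the population SAM objective is $\max\{R(\theta-\rho),R(\theta+\rho)\}$. Its minimum is a corner with slopes of order $\rho$. The noise across the window has size $\sqrt{\rho/n}$, so the corner moves by only $(n\rho)^{-1/2}$.

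With several parameters, SAM inscribes a ball in a sublevel set of the error. There is a corner in every direction only if the contact points surround the center. For small balls this calls for nearly round level sets, and the model of Wei et al. turns out to have them.

## 4 Theoretical analysis

### 4.1 A binary classification model

Let $y$ be uniform on $\{\pm1\}$. Given $y$, the features are independent: $x_1=y$ with probability $p\in(\frac12,1)$ and $x_1=-y$ otherwise, while $x_2,\dots,x_{d+1}\sim\mathcal N(\eta y,1)$ with $\eta>0$. An attack of radius $\epsilon$ moves each of $x_2,\dots,x_{d+1}$ by at most $\epsilon$.

Fix $1\le k\le d$ and a $d\times(k-1)$ matrix $U$ with orthonormal columns orthogonal to $\mathbf 1$. The parameter $\theta=(t,b)\in\mathbb R\times\mathbb R^{k-1}$ defines the classifier $\operatorname{sgn}(w\cdot x)$ with
$$w_1=t,\qquad (w_2,\dots,w_{d+1})=\mathbf 1/\sqrt d+Ub .$$
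For $k=1$ this is the setting of Wei et al., with weights divided by $\sqrt d$. For $k=d$ all weights are trained and perturbed, subject to the normalization $\sum_{i\ge2}w_i=\sqrt d$.

Fix $\bar\epsilon\in(0,\eta)$; all attack radii lie in $[0,\bar\epsilon]$. Write $\varphi,\Phi$ for the standard normal density and distribution function, and put
$$m_\epsilon=(\eta-\epsilon)\sqrt d,\quad t_\epsilon=\frac{\ln\frac p{1-p}}{2m_\epsilon},\quad q_\epsilon=p\,\varphi(m_\epsilon+t_\epsilon),\quad \lambda_\epsilon=2q_\epsilon m_\epsilon,\quad \sigma_\epsilon=\Big(\frac2{q_\epsilon m_\epsilon^2}\Big)^{1/3}.$$
We train over the compact set $\Theta$ where $|t|\le t_{\bar\epsilon}+1$ and $w_2,\dots,w_{d+1}\ge0$. On $\Theta$ the robust error is
$$R^\epsilon(\theta)=\Pr(y\,w\cdot x\le\epsilon\sqrt d),$$
and its minimizer is $\theta^{AT}_\epsilon=(t_\epsilon,0)$. Write $R=R^0$ and $\theta^*=\theta_0^{AT}$.

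Let $R_n^\epsilon$ and $R_n=R_n^0$ be the empirical errors on $n$ independent samples. Let $\hat\theta^{AT}_\epsilon$ minimize $R_n^\epsilon$ over $\Theta$, let $\hat\theta^{ST}=\hat\theta_0^{AT}$, and let $\hat\theta_\rho^{SAM}$ solve (1) over $\Theta$. Ties may be broken in any measurable way. We compare the expected excess errors
$$\mathcal E^\epsilon(\hat\theta)=\mathbb E R^\epsilon(\hat\theta)-R^\epsilon(\theta_\epsilon^{AT}).$$
The model is fixed as $n\to\infty$, constants may depend on it, and radii are deterministic.

### 4.2 Standard training (ST) and adversarial training (AT)

Let $X=(x_1,U^\top(x_2,\dots,x_{d+1}))$, which consists of a random sign and $k-1$ independent standard Gaussians. Let $W$ be the continuous centered Gaussian process on $\mathbb R^k$ with $W(0)=0$ and $\mathbb E(W(z)-W(z'))^2=\mathbb E|(z-z')\cdot X|$. Define
$$Z=\arg\min_z\{|z|^2+W(z)\},\qquad V=\mathbb E|Z|^2 .$$
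The constant $V\in(0,\infty)$ depends only on $k$. For $k=1$, $Z$ has Chernoff's distribution.

**Theorem 4.1 (Standard and adversarial training).** *If $\epsilon_n\to\epsilon$, then $n^{1/3}(\hat\theta^{AT}_{\epsilon_n}-\theta^{AT}_{\epsilon_n})$ is bounded in $L^4$ and converges in law to $\sigma_\epsilon Z$. For every $\epsilon\in[0,\bar\epsilon]$,*
$$\inf_{\epsilon'}\mathcal E^\epsilon(\hat\theta^{AT}_{\epsilon'})\ \sim\ \mathcal E^\epsilon(\hat\theta^{AT}_{\epsilon})\ \sim\ \tfrac12\lambda_\epsilon\sigma_\epsilon^2V\,n^{-2/3}.$$

In particular, no training radius lets AT improve on the clean error of ST to leading order.

### 4.3 Sharpness-Aware Minimization (SAM)

We first show that the population objective $F(\theta)=\max_{|\delta|\le\rho}R(\theta+\delta)$ has a corner in every direction. Set $\beta=1/3$ if $k=1$, and $\beta=1/2$ if $k\ge2$.

**Theorem 4.2 (Population SAM).** *There are $c,\rho_0>0$ such that, for $0<\rho\le\rho_0$, $F$ has a unique minimizer on $\Theta$,*
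$$\theta_\rho^{SAM}=\big(t_0(1+\beta\rho^2)+O(\rho^3),\ 0\big).$$
*For all $\theta\in\Theta$, with $D=|\theta-\theta_\rho^{SAM}|$,*
$$F(\theta)-F(\theta_\rho^{SAM})\ge cD(\rho+D).\tag{2}$$

For $k=1$, in the units of Wei et al., the relative shift is $\epsilon_{SAM}^2/(3d)$. Their Theorem 4.4 has coefficient $2/3$ because its proof replaces $e^{-w^2/2d}$ by $e^{-w^2}$. Their qualitative conclusion is unaffected.

**Theorem 4.3 (Sharpness-aware minimization).** *For $\rho_0$ small enough and $C_0$ large enough, uniformly over $C_0n^{-1/3}\le\rho\le\rho_0$,*
$$\mathbb E|\hat\theta_\rho^{SAM}-\theta_\rho^{SAM}|^2\asymp\frac1{n\rho},\qquad \mathcal E^0(\hat\theta_\rho^{SAM})\asymp\frac1{n\rho}+\rho^4 .$$

Thus SAM has a better clean rate than ST whenever $n^{-1/3}\ll\rho\ll n^{-1/6}$. The choice $\rho=n^{-1/5}$ gives excess error of order $n^{-4/5}$ and needs no knowledge of $p$ or $\eta$.

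It matters that all examples share one perturbation, as they do in (1) and in the proofs of Wei et al. For $k=1$, perturbing separately for each example is exactly AT with $\epsilon=\rho/\sqrt d$.

### 4.4 Relation between SAM and AT

We now match the radii, so that the two methods have the same population solution.

**Theorem 4.4 (Matched radii).** *For $0<\rho\le\rho_0$ there is a radius $\epsilon(\rho)=\beta\eta\rho^2+O(\rho^3)$ with $\theta^{AT}_{\epsilon(\rho)}=\theta_\rho^{SAM}$, and these radii cover an interval $(0,\epsilon_0]$. For fixed $\rho$ and $\epsilon=\epsilon(\rho)$,*
$$\mathcal E^\epsilon(\hat\theta_\rho^{SAM})\asymp n^{-1},\qquad\text{whereas}\qquad \inf_{\epsilon'}\mathcal E^\epsilon(\hat\theta_{\epsilon'}^{AT})\asymp n^{-2/3}.$$
*If $k=1$, then every $\epsilon\in(0,\bar\epsilon]$ admits a fixed $\rho$ with $\mathcal E^\epsilon(\hat\theta_\rho^{SAM})=O(1/n)$.*

This answers **RQ1**. The matching depends on the distribution, so we have also allowed AT its best distribution-dependent radius.

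For **RQ2**, we match the methods at the scale where their shift is comparable to the noise of ST.

**Theorem 4.5 (Improving both accuracies).** *Fix a test radius $\alpha\in(0,\bar\epsilon]$ and $h>0$. Train with*
$$\rho_n=\Big(\frac h{\beta t_0}\Big)^{1/2}n^{-1/6},\qquad \epsilon_n=\frac{\eta h}{t_0}\,n^{-1/3}.$$
*Then $g=p\varphi(m_\alpha+t_0)-(1-p)\varphi(m_\alpha-t_0)$ is positive, and the following limits hold.*

| $\hat\theta$ | $\lim n^{1/3}\,\mathbb E[R^\alpha(\hat\theta)-R^\alpha(\hat\theta^{ST})]$ | $\lim n^{2/3}\,\mathbb E[R(\hat\theta)-R(\hat\theta^{ST})]$ |
|---|---|---|
| $\hat\theta^{AT}_{\epsilon_n}$ | $-gh$ | $\frac12\lambda_0h^2$ |
| $\hat\theta^{SAM}_{\rho_n}$ | $-gh$ | $\frac12\lambda_0(h^2-\sigma_0^2V)$ |

The two methods gain the same robustness, and AT always pays for it in clean accuracy. SAM gains clean accuracy when $h<\sigma_0\sqrt V$ and loses it when $h>\sigma_0\sqrt V$. The first regime has the sign pattern of the experiments of Wei et al.

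## 5 General distributions

Consider any data $(S,X,y)\in\mathbb R\times\mathbb R^k\times\{\pm1\}$, with error $R(\theta)=\Pr(y(S+\theta\cdot X)\le0)$ and a compact parameter set $\Theta$. We assume the following.

- **(A)** $R$ has a unique minimizer $\theta^*$ on $\Theta$, which is interior. Near $\theta^*$, $R$ has a Lipschitz Hessian, and $H=\nabla^2R(\theta^*)$ has eigenvalues $\mu_1\ge\dots\ge\mu_k>0$.
- **(B)** $\mathbb E|X|<\infty$, and $\Pr(u\cdot X=0)=0$ for all $u\neq0$. Given $X=x$, the pair $(S,y)$ has density $f_\pm(a\mid x)$ at $(a,\pm1)$. These densities are bounded, and are bounded away from zero on bounded sets.

The model of Section 4 satisfies both assumptions, with $S=\sum_{i\ge2}x_i/\sqrt d$ and $H=\lambda_0I$.

**Theorem 5.1 (Matching the curvature).** *Assume (A) and (B), and let $\rho=n^{-1/5}$.*

*(i) The projection of $\hat\theta^{SAM}_\rho-\theta^*$ onto the top eigenspace of $H$ is $O_P(n^{-2/5})$.*

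*(ii) Define*
$$\hat H_{ij}=\frac1{4\rho^2}\sum_{a,a'=\pm1}aa'\,R_n\big(\hat\theta^{ST}+\rho(ae_i+a'e_j)\big),$$
*and replace $\hat H$ by $I$ if it is not positive definite. SAM with perturbation set $\{\delta:\delta^\top\hat H\delta\le\rho^2\}$, run on the same sample, has parameter error $O_P(n^{-2/5})$ and excess error $O_P(n^{-4/5})$.*

The estimator $\hat H$ is the numerical Hessian used for bootstrap inference by Cattaneo et al. (2020). The next theorem shows that tuning the radius cannot replace adapting the shape.

**Theorem 5.2 (Unmatched curvature).** *Assume (A), (B), $k\ge2$ and $\mu_1>\mu_2$. For every sequence $\rho_n\to0$,*
$$\liminf_{n\to\infty}\Pr\big(|\hat\theta^{SAM}_{\rho_n}-\theta^*|>n^{-1/3}\big)>0 .$$

For $k=2$, round SAM with a vanishing radius can therefore beat the cube-root rate if and only if $H$ is a multiple of the identity. Feature scaling matters as a result. In Section 4 with $k\ge2$, replacing $x_1$ by $2x_1$ gives $H=\lambda_0\operatorname{diag}(4,1,\dots,1)$. Round SAM then loses its faster clean rate, and Theorem 5.1(ii) restores it.

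All proofs are in Appendix A.

## 6 Conclusion

SAM and AT can share a population solution and still converge to it at different rates. In the model of Wei et al., this lets SAM beat AT in robust error, and beat ST in clean and robust error at once.

Our results concern exact minimizers of 0–1 objectives in fixed dimension. They do not show that the same mechanism operates in deep networks, or that SAM beats every estimator. For instance, logistic regression is well specified in the model of Section 4 and has the parametric rate. Theorem 5.2 also leaves open the case of a non-isotropic Hessian with a repeated top eigenvalue.

## A Proofs

Throughout, $s=n^{-1/3}$, and $c,C$ are positive constants that may change from line to line. We write $F_n$ for the empirical SAM objective. Since $R_n$ takes finitely many values, all empirical extrema are attained.

### A.1 Three lemmas

These lemmas hold under (B). They use standard peeling and Le Cam's change of measure. Let $\xi=R_n-\mathbb ER_n$ and
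$$M_a(z)=\sup_{\theta\in\mathbb R^k}\frac{|\xi(\theta)-\xi(z)|}{\max\{|\theta-z|,a\}} .$$

**Lemma A.1.** *For every fixed $z$ and $a\ge1/n$, we have $\|M_a(z)\|_{L^4}\le C(na)^{-1/2}$. The constant depends only on $k$, $\mathbb E|X|$ and an upper bound on the density of $S$ given $X$. In particular, it does not depend on the conditional law of the labels.*

**Proof.** Let $\ell_\theta$ be the 0–1 loss. The class $\{\ell_\theta-\ell_z:|\theta-z|\le r\}$ is VC-subgraph, with index bounded in terms of $k$. It has envelope $\Gamma=\mathbf 1\{|S+z\cdot X|\le r|X|\}$, and $\mathbb E\Gamma\le Cr$. Let $\bar\Gamma$ be the sample mean of $\Gamma$. The maximal inequality for VC classes [VW, Theorems 2.6.7 and 2.14.1] gives
$$\Big\|\sup_{|\theta-z|\le r}|\xi(\theta)-\xi(z)|\Big\|_{L^4}\le Cn^{-1/2}(\mathbb E\bar\Gamma^2)^{1/4}.$$
For $r\ge1/n$ this is at most $C\sqrt{r/n}$, because $\mathbb E\bar\Gamma^2\le C(r^2+r/n)$. Take $r=2^ja$, divide by $2^{j-1}a$, and sum over $j\ge0$. $\square$

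**Lemma A.2.** *Define $F,F_n$ using any perturbation set contained in the ball of radius $\kappa\rho$, where $\kappa\ge1$. Let $\hat\theta$ minimize $F_n$, let $\bar\theta\in\Theta$, and put $D=|\hat\theta-\bar\theta|$. Then*
$$F(\hat\theta)-F(\bar\theta)\le2\kappa M_\rho(\bar\theta)(\rho+D).\tag{3}$$
*If also $F(\hat\theta)-F(\bar\theta)\ge cD(\rho+D)-\tau$ with $\tau\ge0$, then $cD\le2\kappa M_\rho(\bar\theta)+\tau/\rho$.*

**Proof.** For every $\theta$,
$$|F_n(\theta)-F(\theta)-\xi(\bar\theta)|\le M_\rho(\bar\theta)(\kappa\rho+|\theta-\bar\theta|).$$
Apply this at $\hat\theta$ and $\bar\theta$, and use $F_n(\hat\theta)\le F_n(\bar\theta)$ to get (3). For the second claim, divide by $\rho+D$. $\square$

Let $P$ be the data law, and fix $L$ with $\Pr(|X|\le L)>0$.

**Lemma A.3.** *Let $\gamma$ and $r$ be sufficiently small.*

*(i) Suppose that $\psi(a,x)$ vanishes unless $|a|\le1$ and $|x|\le L$, and is $\gamma$-Lipschitz in $a$. Suppose that for each $x$, its derivative $\psi'$ in $a$ vanishes outside a set of length $l$. Then there is a law $Q$ with the same $(S,X)$-marginal as $P$ and with error*
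$$R_Q(\theta)=R(\theta)+\mathbb E\psi(\theta\cdot X,X).$$
*Every event with $Q^n$-probability at least $\frac12$ has $P^n$-probability at least $\frac14e^{-Cn\gamma^2l}$.*

*(ii) There is such a law with $R_Q(\theta)=R(\theta)-\gamma\theta_1$ for $|\theta|\le r$, and with probability bound $\frac14e^{-Cn\gamma^2r}$.*

**Proof.** (i) Use the densities $f_\pm(a\mid x)\mp\frac12\psi'(-a,x)$. They are nonnegative by (B), and their sum is unchanged. Label $+1$ is misclassified when $a\le-\theta\cdot x$, and label $-1$ when $a\ge-\theta\cdot x$. Integrating, each label adds $\frac12\psi(\theta\cdot x,x)$ to the error. Also $\chi^2(Q\|P)\le C\gamma^2l$, and Cauchy–Schwarz gives $Q^n(E)^2\le P^n(E)(1+\chi^2(Q\|P))^n$ for every event $E$.

(ii) By (B), $\Sigma=\mathbb E[XX^\top\mathbf 1\{|X|\le L\}]$ is invertible. Take a 1-Lipschitz function $\phi$ with $\phi(a)=a$ for $|a|\le Lr$ and $\phi(a)=0$ for $|a|\ge2Lr$. Apply (i) to $\psi(a,x)=-\gamma\phi(a)\,x^\top\Sigma^{-1}e_1\,\mathbf 1\{|x|\le L\}$. $\square$

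### A.2 Proof for Theorem 4.1

**The risk.** We have $w\cdot x=S+\theta\cdot X$. Replacing $S$ by $S-y\epsilon\sqrt d$ turns AT into ST in the model where $S\sim\mathcal N(ym_\epsilon,1)$ given $y$. Hence
$$R^\epsilon(t,b)=p\,\Phi\Big(-\frac{m_\epsilon+t}{\sqrt{1+|b|^2}}\Big)+(1-p)\,\Phi\Big(-\frac{m_\epsilon-t}{\sqrt{1+|b|^2}}\Big).$$
The log-odds in that model are $2m_\epsilon(S+t_\epsilon x_1)$. So $\theta_\epsilon^{AT}$ is its Bayes classifier and the unique minimizer.

Put $A_\pm=m_\epsilon\pm t_\epsilon$, so that $p\varphi(A_+)=(1-p)\varphi(A_-)=q_\epsilon$. At $\theta^{AT}_\epsilon+z$, with $z=(z_1,b)$, the arguments of $\Phi$ are $-A_\pm-\Delta_\pm$, where
$$\Delta_\pm=\pm z_1-\tfrac12(A_\pm\pm z_1)|b|^2+O(|z|^4).$$
Substitute this into
$$\Phi(-A-\Delta)=\Phi(-A)-\varphi(A)\big[\Delta-\tfrac A2\Delta^2+\tfrac{A^2-1}6\Delta^3\big]+O(\Delta^4).$$
Using $A_++A_-=2m_\epsilon$ and $A_+^2-A_-^2=4m_\epsilon t_\epsilon$, we obtain
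$$R^\epsilon(\theta_\epsilon^{AT}+z)-R^\epsilon(\theta_\epsilon^{AT})=\frac{\lambda_\epsilon}2|z|^2-\lambda_\epsilon t_\epsilon\Big(z_1|b|^2+\frac{z_1^3}3\Big)+O(|z|^4).\tag{4}$$
By compactness and uniqueness, uniformly in $\epsilon$ and $\theta\in\Theta$,
$$R^\epsilon(\theta)-R^\epsilon(\theta_\epsilon^{AT})\asymp|\theta-\theta^{AT}_\epsilon|^2.\tag{5}$$

**Moments.** Let $D=|\hat\theta^{AT}_\epsilon-\theta^{AT}_\epsilon|$. Optimality and (5) give $cD^2\le M_s(\theta_\epsilon^{AT})\max\{D,s\}$ in the shifted model. Lemma A.1 then gives $\|D\|_{L^4}\le Cs$, uniformly in $\epsilon$.

**The limit.** Write $\theta_n=\theta^{AT}_{\epsilon_n}$. On a bounded set of $z$, consider
$$n^{2/3}\big[R_n^{\epsilon_n}(\theta_n+sz)-R_n^{\epsilon_n}(\theta_n)\big].$$
By (4), its mean converges uniformly to $\lambda_\epsilon|z|^2/2$. Its centered part is the empirical process of the functions $n^{1/6}(\ell_{\theta_n+sz}-\ell_{\theta_n})$, where $\ell$ is the loss at radius $\epsilon_n$. These classes have the following properties:

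- Their VC indices are bounded, and their means tend to zero.
- Their envelopes have bounded second moments and are at most $n^{1/6}=o(\sqrt n)$.
- Their mean squared increments are at most $C|z-z'|$ and converge to $2q_\epsilon\mathbb E|(z-z')\cdot X|$. This is because, in the shifted model, the optimal score has density $2q_\epsilon$ at zero given $X$.

By the central limit theorem for classes changing with $n$ [VW, Theorem 2.11.22], the process converges weakly, in the uniform norm on bounded sets, to $\lambda_\epsilon|z|^2/2+\sqrt{2q_\epsilon}\,W(z)$. Almost surely this limit tends to infinity and has a unique minimizer (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). The rescaled estimators are tight, so they converge in law to that minimizer [VW, Theorem 3.2.2]. Since $W(\sigma\,\cdot)$ has the law of $\sqrt\sigma\,W$, the minimizer has the law of $\sigma_\epsilon Z$.

The moment bound gives $V<\infty$. Also $V>0$, since $1+W(e_1)<0$ with positive probability. By symmetry, $\mathbb EZ=0$.

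**The infimum.** Take any radii $\epsilon_n'$, and pass to a subsequence on which $n^{1/3}(t_{\epsilon_n'}-t_\epsilon)\to h\in[-\infty,\infty]$. If $h$ is finite, then (4) and the $L^4$ bound give
$$n^{2/3}\mathcal E^\epsilon(\hat\theta^{AT}_{\epsilon_n'})\to\tfrac12\lambda_\epsilon(h^2+\sigma_\epsilon^2V).$$
Otherwise the left side diverges, by (5). The choice $\epsilon_n'=\epsilon$ gives $h=0$. $\square$

### A.3 Proof for Theorem 4.2

**Contact points.** For a unit vector $u$, the value $R(\theta^*+\rho^2he_1+\rho u)$ depends on $u$ only through $a=u_1$. Write it as
$$R(\theta^*)+\tfrac12\lambda_0\rho^2+\lambda_0\rho^3G(h,a).$$

Suppose first that $k\ge2$. By (4), uniformly for bounded $h$,
$$G(h,a)=\Big(h-\frac{t_0}2\Big)a+\frac{t_0}6T_3(a)+O(\rho),\qquad T_3(a)=4a^3-3a.$$
On $[-1,1]$, the Chebyshev polynomial $T_3$ attains its maximum $1$ exactly at $a=1$ and $a=-\frac12$. Let $G_+(h)$ and $G_-(h)$ be the maxima of $G(h,\cdot)$ over $[0,1]$ and $[-1,0]$. Bound the remainder by $C\rho$, and take $K>4C$.

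- At $h=t_0/2+K\rho$, we have $G_+\ge t_0/6+(K-C)\rho>t_0/6+C\rho\ge G_-$.
- At $h=t_0/2-K\rho$, we have $G_-\ge t_0/6+(K/2-C)\rho>t_0/6+C\rho\ge G_+$.

So $G_+(h)=G_-(h)$ for some $h=t_0/2+O(\rho)$. For small $\rho$, these maxima are attained at points $a_+\ge\frac34$ and $a_-\in[-\frac34,-\frac14]$.

Put $\bar\theta=\theta^*+\rho^2he_1$. Since $R$ is convex near $\theta^*$, its maximum over the ball is attained on the sphere. Hence, for every unit $v\in\mathbb R^{k-1}$, both vectors $u^\pm=(a_\pm,\sqrt{1-a_\pm^2}\,v)$ are *contact directions*, meaning that $R(\bar\theta+\rho u^\pm)=F(\bar\theta)$.

Given $z=(z_1,b)$, choose $v$ with $v\cdot b=|b|$. If $z_1\le0$, then $u^-\cdot z\ge|z|/4$. If $z_1>0$, then $(\frac23u^++\frac13u^-)\cdot z\ge z_1/4+|b|/6$. In either case,
$$u\cdot z\ge|z|/6\quad\text{for some contact direction }u.\tag{6}$$

If $k=1$, then $a=\pm1$ and $G(h,a)=(h-t_0/3)a+O(\rho)$. The two values agree at some $h=t_0/3+O(\rho)$. Both directions are then contact directions, so (6) holds again.

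**Growth.** Let $\theta$ lie in a small fixed ball around $\theta^*$, and put $D=|\theta-\bar\theta|$. Choose $u$ from (6) for $z=\theta-\bar\theta$. Since $\nabla R(\bar\theta+\rho u)=\lambda_0\rho u+O(\rho^2)$, strong convexity gives
$$F(\theta)\ge R(\theta+\rho u)\ge F(\bar\theta)+\big(\tfrac16\lambda_0\rho-C\rho^2\big)D+\tfrac14\lambda_0D^2 .$$
Outside that ball, $F(\theta)\ge R(\theta)\ge R(\theta^*)+c$, while $F(\bar\theta)=R(\theta^*)+O(\rho^2)$. This proves (2) for small $\rho_0$, and shows that $\bar\theta$ is the unique minimizer. $\square$

### A.4 Proof for Theorem 4.3

Translate so that $\theta^*=0$, replacing $S$ by $S+\theta^*\cdot X$. This preserves (B). Write $\hat\theta$ and $\theta_\rho$ for the empirical and population SAM solutions.

**Upper bound.** Inequality (2) and Lemmas A.1 and A.2 give
$$\|\hat\theta-\theta_\rho\|_{L^4}\le C_1(n\rho)^{-1/2}.\tag{7}$$

**Lower bound.** Let $\gamma=K(n\rho)^{-1/2}$, where $K\ge8C_1$ is a large constant. Taking $C_0$ large after $K$ makes $\gamma/\rho$ as small as we wish. Lemma A.3(ii) gives a law $Q$ such that, for $|\theta|\le3\rho$,
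$$R_Q(\theta)=R(\theta)-\lambda_0\gamma\theta_1=R(\theta-\gamma e_1)+O(\gamma\rho^2+\gamma^2).$$
The second equality uses $\partial_1R(\theta)=\lambda_0\theta_1+O(\rho^2)$. The population SAM objective under $Q$ therefore satisfies
$$F_Q(\theta)=F(\theta-\gamma e_1)+O(\gamma\rho^2+\gamma^2)\qquad(|\theta|\le2\rho).$$

Sample from $Q$, and put $\bar\theta=\theta_\rho+\gamma e_1$. If $|\hat\theta-\theta_\rho|\le\gamma/2$, then (2) and (3) give, for small $\rho_0$ and $\gamma/\rho$,
$$c\rho\gamma/4\le F_Q(\hat\theta)-F_Q(\bar\theta)\le4\rho M_\rho(\bar\theta).$$
By Lemma A.1 and Markov's inequality, this has $Q^n$-probability at most $\frac12$ when $K$ is large. Lemma A.3 now yields
$$P^n(|\hat\theta-\theta_\rho|>\gamma/2)\ge\tfrac14e^{-CK^2}.\tag{8}$$
Together with (7), this proves the first claim.

**Excess error.** By (5), $\mathcal E^0(\hat\theta)\asymp\mathbb E|\hat\theta|^2$. Since $|\theta_\rho|\asymp\rho^2$, the upper bound follows from (7). If $|\theta_\rho|\ge2C_1(n\rho)^{-1/2}$, then (7) gives $\|\hat\theta\|_{L^2}\ge|\theta_\rho|/2$. Otherwise $|\theta_\rho|\le\gamma/4$, so $|\hat\theta|\ge\gamma/4$ on the event in (8). Both cases give the lower bound. $\square$

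### A.5 Proof for Theorem 4.4

Write $\theta_\rho^{SAM}=(t(\rho),0)$, and take $\rho_0$ small enough that $t_0<t(\rho)\le t_{\bar\epsilon}$. Since $t_\epsilon=t_0\eta/(\eta-\epsilon)$, the matched radius is
$$\epsilon(\rho)=\eta\big(1-t_0/t(\rho)\big)=\beta\eta\rho^2+O(\rho^3).$$
The function $t(\rho)$ is continuous, because $F$ is jointly continuous and has a unique minimizer on a compact set. So the matched radii cover an interval $(0,\epsilon_0]$. The two rates follow from (5) and Theorems 4.1 and 4.3.

Now let $k=1$ and $\epsilon\in(0,\bar\epsilon]$. The derivative $R'(t)$ has the sign of $t-t_0$, and $R(-\infty)=p>1-p=R(\infty)$. Thus $R(t_\epsilon-\rho)-R(t_\epsilon+\rho)$ is negative at $\rho=t_\epsilon-t_0$ and positive for large $\rho$. Choose a zero $\rho>t_\epsilon-t_0$.

Then $F(t)=\max\{R(t-\rho),R(t+\rho)\}$, and its two branches agree at $t_\epsilon$. The first has negative derivative for $t\le t_\epsilon$, and the second has positive derivative for $t\ge t_\epsilon$. By compactness, $F(t)-F(t_\epsilon)\ge c|t-t_\epsilon|$ on $\Theta$, which implies (2) with a smaller constant. Lemmas A.1 and A.2, together with (5), give the rate $O(1/n)$. $\square$

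### A.6 Proof for Theorem 4.5

We have $n^{1/3}(t_{\epsilon_n}-t_0)\to h$, $n^{1/3}(\theta^{SAM}_{\rho_n}-\theta^*)\to he_1$, and $n^{1/3}(n\rho_n)^{-1/2}\to0$. By Theorem 4.1 and (7), $n^{1/3}(\hat\theta-\theta^*)$ is bounded in $L^4$ and converges in law to
$$Y=\sigma_0Z\ \text{ for ST},\qquad Y=he_1+\sigma_0Z\ \text{ for AT},\qquad Y=he_1\ \text{ for SAM}.$$
Direct differentiation gives $\nabla R^\alpha(\theta^*)=-ge_1$, and $g>0$ because $t_0<t_\alpha$. Taylor expansion and uniform integrability give
$$n^{1/3}\mathbb E[R^\alpha(\hat\theta)-R^\alpha(\theta^*)]\to-g\,\mathbb EY_1,\qquad n^{2/3}\mathcal E^0(\hat\theta)\to\tfrac12\lambda_0\mathbb E|Y|^2 .$$
Use $\mathbb EZ=0$ and subtract the limits for ST. $\square$

### A.7 Proof for Theorem 5.1

Translate so that $\theta^*=0$. Let $A$ be any symmetric matrix with eigenvalues in $[\mu_k/2,2\mu_1]$, and use the perturbation set $\{\delta^\top A\delta\le\rho^2\}$ for a small $\rho$. On this set,
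$$\big|R(\delta)-R(0)-\tfrac12\delta^\top A\delta\big|\le\tau:=C(\|A-H\|\rho^2+\rho^3).$$
Near zero, the radial derivative of $R$ at distance $r$ is at least $\mu_kr/2$. For small $\theta\ne0$, let $\delta$ be the boundary point of the ellipsoid on the ray through $\theta$. Then
$$F(\theta)\ge R(\theta+\delta)\ge R(\delta)+c|\theta|(\rho+|\theta|)\ge F(0)+c|\theta|(\rho+|\theta|)-2\tau .$$
Away from zero, the resulting bound follows from $F\ge R$ and compactness. Lemma A.2 gives
$$|\hat\theta|\le C\big(M_\rho(0)+\|A-H\|\rho+\rho^2\big).\tag{9}$$
This holds for every sample and all such $A$ at once, so $A$ may depend on the data. For $\rho\asymp n^{-1/5}$, Lemma A.1 gives $M_\rho(0)=O_P(\rho^2)$.

(i) Applying (9) with $A=\mu_1I$ and a rescaled radius shows that round SAM has $\hat\theta=O_P(\rho)$. By (3), $F(\hat\theta)-F(0)\le O_P(\rho^3)$. Also $F(0)=R(0)+\mu_1\rho^2/2+O(\rho^3)$. Uniformly over unit vectors $u$ in the top eigenspace,
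$$F(\hat\theta)\ge R(\hat\theta+\rho u)\ge R(0)+\tfrac12\mu_1\rho^2+\mu_1\rho\,u\cdot\hat\theta-O_P(\rho^3).$$
Hence $\sup_uu\cdot\hat\theta=O_P(\rho^2)$.

(ii) The moment argument in A.2 uses only quadratic growth and Lemma A.1, so $\hat\theta^{ST}=O_P(s)$. Split $R_n=R+\xi$ in the definition of $\hat H$. The first part contributes $H+O_P(\rho)$, because the Hessian is Lipschitz. The second contributes $O_P(M_\rho(0)/\rho)=O_P(\rho)$, because the coefficients sum to zero. So (9) applies to $A=\hat H$ with probability tending to one, and gives $\hat\theta=O_P(\rho^2)$. The excess error is then $O_P(\rho^4)$. $\square$

### A.8 Proof for Theorem 5.2

Translate and rotate so that $\theta^*=0$ and $He_1=\mu_1e_1$. By passing to subsequences, it suffices to treat two cases: $\rho/s$ is bounded, or $\rho/s\to\infty$. In each we apply Lemma A.3 with a bounded exponent to obtain a law $Q$, and show that $Q^n(|\hat\theta|>s)\ge\frac12$ for large $n$. This proves the theorem.

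By Lemma A.1, there is a constant $C_M$, independent of $Q$ and of the fixed point $z$, with $Q^n(M_s(z)>C_Ms)\le\frac14$.

**Case 1: $\rho\le Ks$.** Put $r=(K+2)s$, and take $R_Q(\theta)=R(\theta)-K's\theta_1$ on $|\theta|\le r$. Suppose that $M_s(0)\le C_Ms$ and $|\hat\theta|\le s$. For all $|\delta|\le\rho$,
$$R_n(\hat\theta+\delta)-R_n(2se_1+\delta)\ge K's^2-Cr^2-2C_Msr .$$
This is positive for a large constant $K'$, which contradicts the optimality of $\hat\theta$.

**Case 2: $\rho/s\to\infty$.** We place a small bump beside each of the two contact points, and show that SAM must move.

*Step 1: the contact points.* Let $z_\pm$ maximize $R$ on the half-balls $B_\pm=\{|\delta|\le\rho,\ \pm\delta_1\ge0\}$. Since $\mu_1>\mu_2$, we have $z_\pm/\rho\to\pm e_1$. As $R$ increases along rays, $|z_\pm|=\rho$. Hence $\nabla R(z_\pm)=\nu_\pm z_\pm$ for scalars $\nu_\pm\to\mu_1$.

For $\delta\in B_+$, put $\Delta=\delta-z_+$ and $a=-z_+\cdot\Delta$. Then $|\Delta|^2\le2a$, with equality when $|\delta|=\rho$. Since $\delta_1\ge0$, we have $a\le(1+o(1))\rho^2$. Therefore
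$$\Delta_1^2=(a/\rho)^2+o(|\Delta|^2)\le(1+o(1))a.$$
Using $\Delta^\top H\Delta\le\mu_2|\Delta|^2+(\mu_1-\mu_2)\Delta_1^2$, we get, uniformly on $B_+$,
$$R(\delta)-R(z_+)=-\nu_+a+\tfrac12\Delta^\top H\Delta+o(|\Delta|^2)\le-\Big(\frac{\mu_1-\mu_2}2-o(1)\Big)a\le-c|\Delta|^2.\tag{10}$$
When $|\delta|=\rho$, the same expansion gives
$$R(\delta)-R(z_+)\ge-C|\Delta|^2.\tag{11}$$
The corresponding bounds hold on $B_-$.

*Step 2: the bumps.* Take a 1-Lipschitz $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-3L,3L]$ and has compact support. Put
$$\Psi(z)=\mathbb E\big[\phi(z\cdot X)\,\big|\,|X|\le L\big].$$
Then $\Psi$ is Lipschitz and equals $1$ for $|z|\le3$. It tends to zero at infinity. Indeed, if $|z_j|\to\infty$ and $z_j/|z_j|$ converges, then $|z_j\cdot X|\to\infty$ almost surely by (B). Choose $J\ge3$ with $\Psi(z)\le\frac14$ for $|z|\ge J$, and then $K$ with
$$\mu_1(K-J-1)>2C_M(J+1).\tag{12}$$

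Since $k\ge2$, there is a unit vector $v\perp z_+-z_-$ with $v\cdot z_+=v\cdot z_-\ge0$. This common value is $v\cdot(z_++z_-)/2=o(\rho)$. Hence the points $\zeta_\pm=z_\pm+Ksv$ satisfy $|\zeta_\pm|=\rho+o(s)$.

Let $K'$ be a constant, chosen below. Apply Lemma A.3(i) to
$$\psi(a,x)=K's^2\,\frac{\mathbf 1\{|x|\le L\}}{\Pr(|X|\le L)}\sum_\pm\phi\Big(\frac{a-\zeta_\pm\cdot x}s\Big).$$
Here $\gamma=O(s)$ and $l=O(s)$, so $n\gamma^2l$ is bounded. The resulting error is
$$R_Q(\theta)=R(\theta)+K's^2\sum_\pm\Psi\big((\theta-\zeta_\pm)/s\big).$$
With $Q^n$-probability at least $\frac12$, we have $M_s(\zeta_\pm)\le C_Ms$ for both signs. Work on this event, and suppose for contradiction that $|\hat\theta|\le s$.

Put $\theta'=\hat\theta-sv$, and let $z=\theta'+\delta$ maximize $R_n$ over $|\delta|\le\rho$. Assume $\delta\in B_+$; the other case is symmetric.

*Step 3: the maximizer lies on a bump.* Put $r=|z-\zeta_+|$, $\tilde\delta=\rho\zeta_+/|\zeta_+|$ and $\tilde z=\theta'+\tilde\delta$. For large $n$, we have $|\tilde z-\zeta_+|\le3s$ and $|\tilde\delta-z_+|\le(K+1)s$. Also $|\delta-z_+|$ differs from $r$ by at most $(K+2)s$. The bounded Hessian, (10) and (11) give
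$$R(z)-R(\tilde z)\le R(\delta)-R(\tilde\delta)+Cs|\delta-\tilde\delta|\le-cr^2+C_Ks^2,$$
with constants independent of $K'$.

Suppose that $r>Js$. Since also $|z-\zeta_-|\ge\rho/2>Js$, the bumps contribute at most $K's^2/2$ at $z$. They contribute at least $K's^2$ at $\tilde z$. Thus
$$R_n(z)-R_n(\tilde z)\le-cr^2+2C_Msr+C_Ks^2-\tfrac12K's^2\le\big(C_M^2/c+C_K-\tfrac12K'\big)s^2 .$$
Choose $K'$ to make this negative, which contradicts the choice of $z$. Hence $|z-\zeta_+|\le Js$.

*Step 4: $\theta'$ is strictly better than $\hat\theta$.* Step 3 gives $v\cdot(z-\hat\theta)\ge(K-J-1)s$. Therefore
$$\rho^2\ge|z-\hat\theta+sv|^2\ge|z-\hat\theta|^2+2(K-J-1)s^2 .$$
So $|z-\hat\theta|\le\rho-\omega$, where $\omega=(K-J-1)s^2/\rho=o(s)$. In particular, $z+\omega e_1$ lies in the ball of radius $\rho$ around $\hat\theta$.

Along the segment from $z$ to $z+\omega e_1$, we have $\partial_1R=(\mu_1+o(1))\rho$. The bumps change by $O(s\omega)=o(s^2)$, and the noise changes by at most $2C_M(J+1)s^2$. By (12),
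$$R_n(z+\omega e_1)-R_n(z)\ge\big[\mu_1(K-J-1)-2C_M(J+1)-o(1)\big]s^2>0 .$$
Hence $F_n(\hat\theta)>R_n(z)=F_n(\theta')$. Since $\theta'\in\Theta$ for large $n$, this contradicts the optimality of $\hat\theta$. $\square$
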